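# An Area Law for Adaptivity in Parallel Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a nonconvex function with an $L$-Lipschitz gradient and initial gap $\Delta$, accessed through stochastic gradients whose mean is positively aligned with $\nabla F$ but may be biased. Suppose that $(L,\Delta)$ is only known to lie in a set $\mathcal S$, and let $\mathcal S^\downarrow$ be the union of the rectangles $[0,L]\times[0,\Delta]$ over $\mathcal S$. For all small $\epsilon$, we determine up to absolute constants how many rounds $p$ processors need to reach an $\epsilon$-stationary point.

Tuned stochastic gradient descent (SGD) pays for the area $L\Delta$ of one rectangle. We prove that *visiting* a stationary point takes work proportional to the area of $\mathcal S^\downarrow$, while *returning* one takes work proportional to the area of its bounding box. In particular, if the tuned step size is uncertain by a factor $\kappa$, the optimal overhead is
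$$\Theta\Big(1+\frac{\ln\kappa}{p}\Big)\ \text{ for visiting},\qquad \Theta(\kappa)\ \text{ for returning}.$$
The lower bounds hold for all randomized algorithms with unrestricted communication. Thus a parallel sweep over power-of-two step sizes is optimal, yet gradients cannot identify its successful run. When no range is given, a Kraft inequality characterizes the achievable overheads.

## 1. Introduction

Stochastic gradient descent [18] finds a point with $\|\nabla F(x)\|\le\epsilon$ from $O(L\Delta\sigma_0^2/\epsilon^4)$ unbiased stochastic gradients of variance $\sigma_0^2\ge\epsilon^2$ [10]. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. This count is optimal [1], but the step size that attains it depends on the problem. The usual remedy is to run a grid of step sizes side by side.

The analysis of SGD does not require unbiased gradients. Polyak and Tsypkin [17] observed that a positive inner product between the mean update and $\nabla F$ is enough. Such alignment conditions underlie the standard treatment of Bottou, Curtis and Nocedal [4]. They also underlie stochastic approximation, where $F$ is a Lyapunov function that the algorithm often cannot evaluate [8]. Shyam and Bullins [19] prove lower bounds for bounded bias without alignment, with known parameters.

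For unbiased gradients with bounded or light-tailed noise, grid search returns a stationary point with polylogarithmic overhead. This was shown by Attia and Koren [2] and Khaled and Jin [13], and Zhao et al. [21] removed the need for a parameter range. Khaled and Jin also show that a lower-order noise term is unavoidable. Carmon and Hinder [7] introduced the price of adaptivity and bounded it from below for convex problems.

The optimality results for grid search closest to ours restrict the algorithm. Jiang et al. [12] prove a logarithmic price for deterministic trust-region methods whose radii depend only on reduction ratios. Luby, Sinclair and Zuckerman [16] prove one for black-box restarts. Oracle lower bounds for parallel optimization, such as [20, 22], treat known parameters.

Fu [9] proposed to obtain adaptivity from parallelism. In his framework, $p$ processors run static SGD with geometrically growing budgets under an alignment condition, the $(\lambda,\sigma_0,\sigma_1)$-model. His overhead $\alpha_p$ tends to $1$ as $p$ grows. It is the acceleration ratio of contract scheduling, whose optimal value is known [3, 15].

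That ratio compares a schedule with the best budget for one fixed step-size rule, which may itself be far from tuned. It also places no limit on other algorithms. The question behind [9] therefore remains: *how much adaptivity can $p$ processors provide, measured against tuned SGD and optimized over all algorithms?*

### 1.1 Our Contributions

We answer this question in the model of [9]. We add a parameter $\beta\in(0,1]$, the fraction of the allowed mean squared error that may be bias. The case $\beta=1$ is exactly the $(\lambda,\sigma_0,\sigma_1)$-model. Put
$$\Gamma=1+\sigma_1^2+\frac{\sigma_0^2}{\epsilon^2},\qquad M=\frac{\Gamma}{\lambda^2\epsilon^2}.$$
Tuned SGD takes $O(ML\Delta)$ steps. For a set $\mathcal S$ of possible pairs $(L,\Delta)$, define
$$\mathrm{rect}=\max_{\mathcal S}L\Delta,\qquad \mathrm{area}=\Big|\bigcup_{\mathcal S}\,[0,L]\times[0,\Delta]\Big|,\qquad \mathrm{box}=\max_{\mathcal S}L\cdot\max_{\mathcal S}\Delta .$$

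Let $\sigma_0>0$ and let $\epsilon$ be small; condition (4) below makes this explicit. Theorems 10 and 12 show that for every $p\ge1$ the optimal numbers of rounds are
$$T_{\rm visit}=\Theta\Big(M\Big(\beta\cdot\mathrm{rect}+\frac{\mathrm{area}}p\Big)\Big),\qquad T_{\rm return}=\Theta\Big(M\Big(\beta+\frac1p\Big)\mathrm{box}\Big).$$
Visiting means that some queried point is $\epsilon$-stationary, which is the guarantee in [9]. Returning means that the output is $\epsilon$-stationary.

For example, take $\mathcal S_\kappa=\{(tL_0,\Delta_0/t):1\le t\le\kappa\}$. All these pairs have the same tuned running time, and their tuned step sizes range over a factor $\kappa$. We have
$$\mathrm{rect}:\mathrm{area}:\mathrm{box}=1:(1+\ln\kappa):\kappa .$$
The formulas have three consequences.

1. **The parallel sweep is optimal.** On $\mathcal S_\kappa$, the overhead of visiting relative to known parameters is $\Theta(1+\ln\kappa/(1+\beta p))$. In the model of [9], constant overhead requires $\Omega(\ln\kappa)$ processors, and $O(1+\ln\kappa)$ processors attain it without communication.

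2. **Gradients cannot select the successful run.** The overhead of returning is $\Theta(\kappa)$ for every $p$, so nothing improves on tuning for the worst case. An arbitrarily small fixed fraction of bias turns the polylogarithmic overhead of the unbiased case into a linear one. The function evaluations in the selection step proposed in [9] therefore cannot be replaced by gradient queries.

3. **Without a range, the overheads obey a Kraft inequality.** Up to a constant factor, overhead $\alpha(k)$ at tuned step size $2^{-k}$ is achievable for all $k$ simultaneously if and only if $\sum_k1/\alpha(k)=O(p)$ (Theorem 13).

The upper bounds use standard arguments, and the contribution lies in the lower bounds. To our knowledge, they are the first to show that a full step-size grid is necessary for arbitrary randomized algorithms in a smooth nonconvex oracle model. They require some bias and high dimension, and they assume no access to function values.

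### 1.2 Organization of This Paper

Section 2 explains the proof, and Section 3 fixes the model. Section 4 gives the algorithms. Section 5 constructs the hard oracle, from which Section 6 derives both lower bounds. Section 7 treats unbounded uncertainty, and Section 8 lists open questions.

## 2. Overview of Our Method

We construct objective functions $F_1,\dots,F_K$ at different scales, together with a *single* oracle that is aligned with all of them. Its answers carry no information about which objective is the true one.

The building block is a *road*. It has a public slider $s$, which is pulled toward a target, and a long sequence of hidden coordinates that resist the slider. The slider can rest near its target only after the hidden coordinates along the way have been learned, and the oracle reveals them one at a time.

A shared coordinate $y$ sets all targets. The function $F_k$ has stationary points only where $y\ge R_k/2$, for thresholds $R_1\le\dots\le R_K$.

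- For returning, a point that is stationary for both $F_1$ and $F_2$ must have $y\ge R_2/2$. There, $F_1$ has a road that is as long as the gap of $F_2$ and as fine as the smoothness of $F_1$. Crossing it costs the box.
- For visiting, each range of $y$ opens its own roads. In range $j$, the road of $F_k$ takes $(j-k+1)^2$ times as long as in range $k$. Since $\sum h^{-2}<\infty$, sharing queries between objectives saves only a constant factor. The costs therefore add up to the area.

The main difficulty is to keep the gradients small. An aligned oracle must return a large vector wherever one objective has a large gradient, and this would violate the error bound for the other objectives. The chain functions of [1, 6] have gradients of order $\sqrt N$ at length $N$. Our road has gradients of order $\ln N$ and constant smoothness. Its square-root weights are inspired by Bourgain's embedding of trees into Hilbert space [5].

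We take the use of chains, random rotations and a confining radial term from [6], and the rare coin that reveals a coordinate from [1]. All the facts that we need are proved below.

## 3. A Parallel Model for Gradient Methods

Fix $\epsilon>0$, $\lambda,\beta\in(0,1]$ and $\sigma_0,\sigma_1\ge0$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F(x)\|\le\epsilon$.

**Definition 1.** An *$(L,\Delta)$-instance* consists of a function $F$ on a Euclidean space of any dimension and an oracle $G(\xi,x)$. The gradient of $F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and for all $x$,
$$\langle \mathbb E_\xi G(\xi,x),\nabla F(x)\rangle\ge\lambda\|\nabla F(x)\|^2,\tag{1}$$
$$\mathbb E_\xi\|G(\xi,x)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^2,\tag{2}$$
$$\|\mathbb E_\xi G(\xi,x)-\nabla F(x)\|^2\le\beta\big(\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^2\big).\tag{3}$$
For a nonempty compact set $\mathcal S\subset(0,\infty)^2$, an *$\mathcal S$-instance* is an $(L,\Delta)$-instance for some $(L,\Delta)\in\mathcal S$.

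When $\beta=1$, condition (3) follows from (2).

**Definition 2.** A *$p$-processor algorithm* queries $p$ points in each round. It may choose them using all earlier answers and its own randomness. Each query is answered with an independent copy of $\xi$.

1. $T_{\rm visit}$ is the least $T$ for which some algorithm, on every $\mathcal S$-instance, queries an $\epsilon$-stationary point within $T$ rounds with probability at least $2/3$.
2. $T_{\rm return}$ is the least $T$ for which some algorithm, on every $\mathcal S$-instance, outputs an $\epsilon$-stationary point after $T$ rounds with probability at least $2/3$.

The algorithm may know $\mathcal S,\epsilon,\lambda,\beta,\sigma_0$ and $\sigma_1$.

Our tight bounds assume that, for a sufficiently large absolute constant $C_0$,
$$\min_{\mathcal S}L\Delta\ge C_0\epsilon^2\qquad\text{and}\qquad\beta\Gamma\ge C_0\ln^6\frac{\mathrm{box}}{\epsilon^2}.\tag{4}$$
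If $\sigma_0>0$, this holds for all small $\epsilon$. Throughout, $O$, $\Omega$ and $\Theta$ hide absolute constants that do not depend on $C_0$.

## 4. Upper Bounds in the Parallel Model

**Algorithm** Static-SGD$(k,q,T)$

Input: an integer $k$, a batch size $q$, and a number of steps $T$.

Steps:

1. Let $x_0=0$.
2. For $t=0,\dots,T-1$, let $\bar G_t$ be the average of $q$ oracle answers at $x_t$, and let $x_{t+1}=x_t-2^{-k}\bar G_t$.
3. Output a uniformly random one of $x_0,\dots,x_{T-1}$.

**End of Algorithm**

Given $q$, put $L^{(k)}=2^k\lambda q/(24\Gamma)$. Let $k(L)$ be the least integer $k$ with $L\le L^{(k)}$.

**Lemma 3.** *Let $q\le\min\{1/\beta,\Gamma\}$, $L\le L^{(k)}$ and $T\ge192ML^{(k)}\Delta/q$. On every $(L,\Delta)$-instance, the output of Static-SGD$(k,q,T)$ is $\epsilon$-stationary with probability at least $2/3$.*

**Proof.** Write $\eta=2^{-k}$ and $\nabla_t=\nabla F(x_t)$. Given $x_t$, conditions (2) and (3) bound the mean squared error of $\bar G_t$ by $(\beta+1/q)(\sigma_0^2+\sigma_1^2\|\nabla_t\|^2)$. Hence
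$$\mathbb E\big[\|\bar G_t\|^2\mid x_t\big]\le2\|\nabla_t\|^2+\frac4q\big(\sigma_0^2+\sigma_1^2\|\nabla_t\|^2\big)\le\frac{6\Gamma}q\big(\epsilon^2+\|\nabla_t\|^2\big).$$
Since $\eta\le\lambda q/(24L\Gamma)$, smoothness and (1) give
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\tfrac78\eta\lambda\,\mathbb E\|\nabla_t\|^2+\tfrac18\eta\lambda\epsilon^2 .$$
The assumption on $T$ says that $T\ge8\Delta/(\eta\lambda\epsilon^2)$. Summing over $t$ yields $\frac1T\sum_t\mathbb E\|\nabla_t\|^2\le2\epsilon^2/7$. Markov's inequality finishes the proof. ∎

**Algorithm** Parallel-Sweep$(\mathcal S,p)$

Steps:

1. Let $q$ be the largest power of two with $q\le\min\{p,1/\beta\}$. Form $\lfloor p/q\rfloor$ teams of $q$ processors.
2. For each value $k$ taken by $k(L)$ on $\mathcal S$, let $D_k=\sup\{\Delta:(L,\Delta)\in\mathcal S,\ k(L)=k\}$ and $T_k=\lceil192ML^{(k)}D_k/q\rceil$.
3. Whenever a team is idle, it starts a job Static-SGD$(k,q,T_k)$ that has not yet been started.

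**End of Algorithm**

Every division in the updates is by a power of two, so they are arithmetically simple in the sense of [9].

**Theorem 4.** *Under (4),*
$$T_{\rm visit}=O\big(M(\beta\cdot\mathrm{rect}+\mathrm{area}/p)\big),\qquad T_{\rm return}=O\big(M(\beta+1/p)\,\mathrm{box}\big).$$

**Proof.** By Lemma 3, the job with index $k(L)$ visits an $\epsilon$-stationary point with probability at least $2/3$.

A pair with $k(L)=k$ has $L>L^{(k)}/2$. So $\mathcal S^\downarrow$ contains the disjoint rectangles $(L^{(k)}/4,L^{(k)}/2]\times[0,D_k)$. This gives $\sum_kL^{(k)}D_k\le4\,\mathrm{area}$, and also $L^{(k)}D_k\le2\,\mathrm{rect}$. By (4), the ceilings in step 2 cost at most a factor of two.

There are at least $p/(2q)$ teams, and all are busy until the last job starts, as in [11]. The number of rounds is therefore at most
$$\max_kT_k+\frac{2q}p\sum_kT_k=O\Big(\frac{M\,\mathrm{rect}}q+\frac{M\,\mathrm{area}}p\Big).$$
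The first bound follows from $1/q\le2(\beta+1/p)$ and $\mathrm{rect}\le\mathrm{area}$. For the second, apply Lemma 3 to a single job tuned to $\max_{\mathcal S}L$ and $\max_{\mathcal S}\Delta$. ∎

## 5. One Oracle for Many Objective Functions

### 5.1 A Single Road

Fix three $C^\infty$ functions on $\mathbb R$ with the following properties.

- $P$ is convex, $P=0$ on $(-\infty,0]$, and $P'=1$ on $[1,\infty)$. We put $H(t)=P(t)+P(-t)$.
- $\psi$ satisfies $0\le\psi'\le1$, with $\psi(u)=u$ for $|u|\le3$ and $\psi'(u)=0$ for $|u|\ge4$.
- $\phi$ vanishes on $(-\infty,0]$ and satisfies $0\le\phi'\le3$. Its derivative is nondecreasing on $(-\infty,4]$, equals $3$ on $[1,4]$, and vanishes on $[5,\infty)$.

A road has two positive integer parameters $N$ and $B$. Let $n=NB$ and $\Lambda\ge4+\ln N$. Define
$$\rho(u)=(\Lambda^2+u^2)^{-1/2},\qquad\mu(u)=\tfrac12\Big(\sqrt{\Lambda\rho(u)}+N^{-1/2}\Big).$$
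Direct calculation gives $\mu\ge1/3$ on $[-4,4]$, and everywhere
$$\frac1{2\sqrt N}\le\mu\le1,\qquad\frac{\Lambda\rho}4\le\mu^2\le\Lambda\rho+\frac1N,\qquad|\mu'|\le\rho\mu,\qquad|\mu''|\le\rho^2\mu.\tag{5}$$

For a target $b\in\mathbb R$, a slider $s\in\mathbb R$ and a vector $z\in\mathbb R^n$, let
$$u_j=s-2-\frac jB,\qquad r_j=\psi(u_j)-\sqrt B\,\mu(u_j)z_j,$$
$$f(b,s,z)=H(s-b)+\frac1B\sum_{j=1}^n\phi(r_j).$$
We write $\mu_j=\mu(u_j)$ and $\rho_j=\rho(u_j)$, and
$$\dot r_j=\partial_sr_j=\psi'(u_j)-\sqrt B\,\mu'(u_j)z_j .$$

Call an index $j$ *live* if $0<r_j<5$. At all other indices, $\phi'(r_j)=\phi''(r_j)=0$. Since $|\psi|\le4$, a live index satisfies
$$\sqrt B\,\mu_j|z_j|\le9,\qquad|z_j|\le18\sqrt N,\qquad|\dot r_j|\le\psi'(u_j)+9\rho_j.\tag{6}$$
Define
$$a=H'(s-b),\qquad g_j=\frac{\mu_j\phi'(r_j)}{\sqrt B},\qquad w_j=\frac{\dot r_j\,\mathbf 1[j\text{ is live}]}{\sqrt B\,\mu_j},\qquad Q=|a|+\|g\|.$$
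We use $\nabla f$ for the gradient in $(s,z)$ only. Then
$$\partial_bf=-a,\qquad\nabla f=\big(a+\langle g,w\rangle,\ -g\big).\tag{7}$$

**Lemma 5.** *We have $f\ge0$ and $f(0,0,0)=0$. Everywhere, $\|w\|=O(1)$, $Q=O(\Lambda)$ and $\|\nabla f\|=\Theta(Q)$. The Hessian of $f$ in $(b,s,z)$ has operator norm $O(1)$.*

**Proof.** Nonnegativity is clear. At the origin, every $r_j$ is negative.

For each integer $l\ge0$, at most $2B$ indices satisfy $l\le|u_j|<l+1$, and for these $\rho_j\le1/\max\{l,1\}$. There are $NB$ indices in all. Hence
$$\frac1B\sum_j\rho_j=O(\Lambda),\qquad\frac1B\sum_j\rho_j^2=O(1),\qquad\#\{j:|u_j|<4\}\le8B.\tag{8}$$
By (5), (6) and (8),
$$\|g\|^2\le\frac9B\sum_j\Big(\Lambda\rho_j+\frac1N\Big)=O(\Lambda^2),$$
$$\|w\|^2\le\frac2B\sum_j\Big(9\psi'(u_j)^2+\frac{324\rho_j}\Lambda\Big)=O(1).$$
The claims about $Q$ now follow from $|a|\le1$ and (7).

The function $H''$ is bounded, so it remains to bound the Hessian of $\frac1B\sum_j\phi(r_j)$. Only live indices contribute. The $z$-block is diagonal, with entries $\mu_j^2\phi''(r_j)=O(1)$. The $(s,z_j)$ entry is
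$$-\frac{\mu'(u_j)\phi'(r_j)+\mu_j\phi''(r_j)\dot r_j}{\sqrt B}=O\Big(\frac{\psi'(u_j)+\rho_j}{\sqrt B}\Big),$$
so the squares of these entries sum to $O(1)$ by (8). The $(s,s)$ entry is
$$\frac1B\sum_{j\text{ live}}\Big(\phi''(r_j)\dot r_j^2+\phi'(r_j)\big(\psi''(u_j)-\sqrt B\,\mu''(u_j)z_j\big)\Big).$$
For live $j$ we have $\sqrt B\,|\mu''(u_j)z_j|\le9\rho_j^2$. Thus this entry is also $O(1)$ by (6) and (8). ∎

Let $\mathrm{prog}(z)$ be the largest $j$ with $|z_j|>1/(8n\sqrt B)$, or $0$ if there is none. Lemma 6 gives a vector aligned with $\nabla f$ that touches at most one coordinate beyond $\mathrm{prog}(z)$. Let $e_j$ denote the unit vector of the coordinate $z_j$.

**Lemma 6.** *For every $(b,s,z)$ with $0\le b\le N$, put $i=\mathrm{prog}(z)$. There is a vector $v=v^\circ-\gamma e_{i+1}$ in the $(s,z)$-space such that the following hold.*

1. *Both $v^\circ$ and $\gamma$ are functions of $(b,s,i,z_1,\dots,z_i)$. The vector $v^\circ$ is supported on the coordinates $s,z_1,\dots,z_i$. If $b=0$ or $i=n$, then $\gamma=0$.*
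2. *$\|v^\circ\|=O(\Lambda^2)$ and $0\le\gamma=O(\sqrt B)$.*
3. *$\langle v,\nabla f\rangle\ge Q+Q^2$.*
4. *If $|z_j|>18\sqrt N$, then $g_j$ and the $z_j$-component of $v$ are zero.*
5. *If $\|\nabla f\|\le c_1$, where $c_1>0$ is an absolute constant, then $i\ge B(b-7)$.*

**Proof.** A subscript $\le i$ or $>i$ means that the other entries of a vector are set to zero. Let $\bar w=(1,w_{\le i})$ and $t=\langle g_{>i},w\rangle$. By (7),
$$\langle\bar w,\nabla f\rangle=a+t.\tag{9}$$
For $j>i$, both $|r_j-\psi(u_j)|$ and $|\dot r_j-\psi'(u_j)|$ are at most $1/(8n)$. Therefore
$$t=\frac1B\sum_{j>i}\phi'(r_j)\dot r_j\ge\frac1B\sum_{j>i}\phi'(r_j)\psi'(u_j)-\frac38.\tag{10}$$
If $i=n$, we define $u_{i+1}$ by the same formula as the other $u_j$.

*Case 1: $s\ge b+1$ or $u_{i+1}\ge3$.* We claim that $a+t\ge1/2$. If $s\ge b+1$, then $a=1$, and (10) gives the claim.

Otherwise $s<N+1$, so $u_n<0$ while $u_{i+1}\ge3$. Hence exactly $B$ indices $j\in(i,n]$ have $u_j\in[2,3)$. Each of them has $\phi'(r_j)\psi'(u_j)=3$. Thus $t\ge3-3/8$, and the claim follows from $a\ge-1$.

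Take $\gamma=0$ and $v^\circ=C\Lambda^2\bar w$ for a large absolute constant $C$. Part 3 follows from (9) and $Q=O(\Lambda)$.

*Case 2: $s<b+1$ and $u_{i+1}<3$.* Suppose that $j>i$ and $g_j\ne0$. Then $r_j>0$, so $-1<u_j\le u_{i+1}<3$. There are at most $4B$ such indices. There are none if $i=n$. There are also none if $b=0$, because then every $u_j<-1$.

If such an index exceeds $i+1$, then
$$r_j\le u_{i+1}-\frac1B+\frac1{8n}\le r_{i+1}\le4 .$$
Monotonicity of $\phi'$ and $\mu_{i+1}\ge1/3$ give $g_j\le3g_{i+1}$. Also, every $g_j\le3/\sqrt B$. For $i<n$ we conclude that
$$\|g_{>i}\|\le6\sqrt B\,g_{i+1},\qquad\|g_{>i}\|\le6.\tag{11}$$

Let $C_w$ be an absolute bound on $\|w\|$. With the convention $0/0=0$, take
$$v^\circ=19\Big(\mathrm{sign}(a)\,\bar w-(1+\|g_{\le i}\|)\frac{(0,g_{\le i})}{\|g_{\le i}\|}\Big),$$
$$\gamma=114(1+C_w)\sqrt B\cdot\mathbf 1[b>0,\ i<n].$$
By (9), (11) and $|t|\le C_w\|g_{>i}\|$,
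$$\langle v,\nabla f\rangle\ge19\big(|a|+\|g_{\le i}\|+\|g_{\le i}\|^2+\|g_{>i}\|\big).$$
Part 3 follows, since $Q\le|a|+\|g_{\le i}\|+\|g_{>i}\|$ and $Q^2\le3|a|+3\|g_{\le i}\|^2+18\|g_{>i}\|$.

In both cases, parts 1 and 2 follow from the formulas and Lemma 5. Part 4 holds by (6), because the only $z$-coordinates used are live ones and $z_{i+1}$.

For part 5, choose $c_1$ so small that $\|\nabla f\|\le c_1$ implies $|a+t|<1/2$ and $|a|<1$. This is possible by (9) and Lemma 5. The first inequality excludes Case 1, so $u_{i+1}<3$. The second gives $s>b-1$. Hence $(i+1)/B>b-6$, and $i\ge B(b-7)$. ∎

### 5.2 A Network of Roads

**Definition 7.** A *network* consists of $K$ pairs of positive numbers $(\ell_k,R_k)$ with $R_k\ge2\ell_k$, and disjoint sets $\mathcal C_1,\dots,\mathcal C_K$ of at most $K$ roads each, not all empty. A road $c\in\mathcal C_k$ has parameters $N_c,B_c$ and a $C^2$ target function $b_c:\mathbb R\to[0,N_c]$ with
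$$b_c(0)=0,\qquad|b_c'|\le1000/\ell_k,\qquad|b_c''|\le1000/\ell_k^2 .$$
For each $k$, every $y$ lies in the supports of at most four targets from $\mathcal C_k$.

A road $c$ is *open at $y$* if $b_c(y)>0$. All roads use $\Lambda=4+\ln\max_cN_c$. The *load* of the network is $\bar B=\max_y\sum_{c\text{ open at }y}B_c$.

The points of our instances are triples $X=(y,s,x)$. Here $y\in\mathbb R$, the vector $s$ has one entry $s_c$ for each road, and $x\in\mathbb R^d$. Let $U$ be a matrix with $d$ rows and orthonormal columns, divided into one block $U_c$ of $N_cB_c$ columns for each road.

For $c\in\mathcal C_k$, put $z_c=U_c^{\top}x/\ell_k$. The quantities $f_c,a_c,g_c,Q_c,v_c,\gamma_c$ are those of Section 5.1, evaluated at $(b_c(y),s_c/\ell_k,z_c)$. We regard $v_c$ as a vector in the $X$-space by placing its first entry at $s_c$ and multiplying its $z$-part by $U_c$. Vectors from different roads are then orthogonal.

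Write $\hat x=x/\|x\|$ and $g^{(k)}=\sum_{c\in\mathcal C_k}U_cg_c$. By part 4 of Lemma 6,
$$|\langle x,U_cg_c\rangle|\le Z\|g_c\|\qquad\text{and}\qquad|\langle x,v_c\rangle|\le Z\|v_c\|,$$
where $Z$ depends only on the network. The norms $\|g_c\|$ and $\|v_c\|$ are bounded. We can therefore fix $D\ge\max_k\ell_k$, independently of $d$ and $U$, such that $\|x\|>D$ implies
$$|\langle\hat x,g^{(k)}\rangle|\le\tfrac12\min\{1,\|g^{(k)}\|\}\ \text{ for all }k,\qquad1000\sum_c|\langle\hat x,v_c\rangle|\le\tfrac12.\tag{12}$$

Define the functions
$$\Psi_k(X)=\ell_kP\Big(\frac{R_k-y}{\ell_k}\Big)+\ell_k\sum_{c\in\mathcal C_k}f_c+D\,P\Big(\frac{\|x\|}D-1\Big).$$
With $e_y$ the unit vector of the coordinate $y$, define the vector field
$$V(X)=\begin{cases}-e_y+\mathbf 1[\|x\|>D]\,\hat x+1000\sum_cv_c,&\|x\|<2D,\\ K\Lambda^2\,\hat x,&\|x\|\ge2D.\end{cases}$$
Let $\xi$ be a coin that equals $1$ with probability $\beta$ and $0$ otherwise. Obtain $V(\xi,X)$ from $V(X)$ by replacing every $\gamma_c$ with $\xi\gamma_c/\beta$. Then $\mathbb E\,V(\xi,X)=V(X)$.

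Finally, for a small absolute constant $c_0$ and a large absolute constant $C_2$, let
$$F_k=\frac\epsilon{c_0}\Psi_k,\qquad G(\xi,X)=\frac{C_2\lambda\epsilon}{c_0}V(\xi,X).$$
The oracle $G$ does not depend on $k$. It is deterministic when $\beta=1$.

**Lemma 8.** *There is an absolute constant $C_1\ge1$ such that the following hold for every network, every $U$ and every $k$.*

1. *The gradient of $F_k$ is $(C_1\epsilon/\ell_k)$-Lipschitz, and $F_k(0)-\inf F_k\le C_1\epsilon R_k$.*
2. *The pair $(F_k,G)$ satisfies (1) at every point.*
3. *Both $\|\mathbb EG-\nabla F_k\|^2$ and $\beta\,\mathbb E\|G-\nabla F_k\|^2$ are at most $C_1\epsilon^2(K^2\Lambda^4+\lambda^2\bar B)$.*
4. *If $X$ is $\epsilon$-stationary for $F_k$, then $\|x\|<2D$, $y\ge R_k/2$, and $\mathrm{prog}(z_c)\ge B_c(b_c(y)-7)$ for all $c\in\mathcal C_k$.*

**Proof.** In this proof, sums run over $c\in\mathcal C_k$.

*Part 1.* We have $\Psi_k\ge0$ and $\Psi_k(0)\le R_k$. By Lemma 5 and $|\partial_bf|\le1$, the second derivative of $\ell_kf_c$ in a direction $(\dot y,\dot s,\dot x)$ has absolute value
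$$O(1/\ell_k)\cdot\big(\dot s_c^2+\|U_c^\top\dot x\|^2+\mathbf 1[y\in\operatorname{supp}b_c]\,\dot y^2\big).$$
The blocks $U_c$ are orthogonal, and at most four of the indicators are nonzero. So the sum over the roads has Hessian norm $O(1/\ell_k)$. The other two terms of $\Psi_k$ have Hessian norms $O(1/\ell_k)$ and $O(1/D)$.

*Part 2.* Let $\omega=P'((R_k-y)/\ell_k)$ and $\zeta=P'(\|x\|/D-1)$. Both lie in $[0,1]$, and
$$\partial_y\Psi_k=-\omega-\sum\ell_kb_c'(y)a_c,\qquad\nabla_x\Psi_k=\zeta\hat x-g^{(k)}.\tag{13}$$
Also, $\partial_{s_c}\Psi_k$ equals $\partial_sf_c$ for $c\in\mathcal C_k$ and is zero otherwise. The sum in (13) has at most four nonzero terms, so
$$\|\nabla\Psi_k\|^2=O\Big(\omega+\zeta+\sum Q_c^2\Big)=O(K\Lambda^2).\tag{14}$$

If $\|x\|\ge2D$, then $\zeta=1$, and (12) gives $\langle V,\nabla\Psi_k\rangle\ge K\Lambda^2/2$.

Now let $\|x\|<2D$, and note that $\zeta=0$ when $\|x\|\le D$. A road outside $\mathcal C_k$ contributes to $\langle V,\nabla\Psi_k\rangle$ only through the term $\zeta\hat x$. By (12) and part 3 of Lemma 6,
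$$\begin{aligned}\langle V,\nabla\Psi_k\rangle&\ge\Big(\omega-1000\sum|a_c|\Big)+\Big(\zeta-\tfrac12\|g^{(k)}\|\Big)+1000\sum(Q_c+Q_c^2)-\frac\zeta2\\&\ge\omega+\frac\zeta2+\sum Q_c^2 .\end{aligned}$$
In both cases, (14) gives $C_2\langle V,\nabla\Psi_k\rangle\ge\|\nabla\Psi_k\|^2$ for large $C_2$. This is (1).

*Part 3.* There are at most $K^2$ roads, their vectors are orthogonal, and $\gamma_c=0$ unless $c$ is open. By part 2 of Lemma 6, both $\|V(X)\|^2$ and $\beta\,\mathbb E\|V(\xi,X)\|^2$ are $O(K^2\Lambda^4+\bar B)$. Combine this with (14) and $\lambda\le1$.

*Part 4.* We are given $\|\nabla\Psi_k\|\le c_0$. By (12) and (13),
$$\|\nabla_x\Psi_k\|^2\ge\tfrac12\big(\zeta^2+\|g^{(k)}\|^2\big).$$
For small $c_0$ this forces $\zeta<1$, so $\|x\|<2D$. It also gives $\|\nabla f_c\|\le2c_0\le c_1$ for all $c\in\mathcal C_k$, so part 5 of Lemma 6 bounds the progress.

Lastly, $|a_c|=O(c_0)$ by Lemma 5, so (13) gives $\omega=O(c_0)$. For small $c_0$ we get $\omega<1$, and hence $y>R_k-\ell_k\ge R_k/2$. ∎

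### 5.3 Hiding the Coordinates

In a run with oracle $G$, say that a round *advances* road $c$ if it contains a query at which $c$ is open and $\xi=1$. Let $\tau_c$ be the number of rounds that advance $c$.

**Lemma 9.** *Fix a network and integers $p,T$. Let $d$ be sufficiently large, and let $U$ be uniformly random. Run any $p$-processor algorithm with $G$ for $T$ rounds, and let it output at most $K$ points. With probability at least $5/6$, every queried or output point with $\|x\|<2D$ satisfies $\mathrm{prog}(z_c)\le\tau_c$ for all $c$.*

**Proof.** Each time a road $c$ is advanced, declare the next column of $U_c$, if there is one, *exposed*.

Consider a modified run. Before computing $v_c$, the oracle sets to zero all entries of $z_c$ whose columns were unexposed at the start of the round. By part 1 of Lemma 6, its answers involve only columns that are exposed by the end of that round. Its answers at $\|x\|\ge2D$ involve no columns.

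Condition on the algorithm's randomness and on all coins. By induction, the queries of each round of the modified run are functions of the previously exposed columns. So is the choice of the columns to be exposed next. Hence, given the exposed columns, the others form a uniformly random orthonormal frame in their orthogonal complement.

Let $\bar n$ be the total number of columns. For a query or output with $\|x\|<2D$ and a column $u$ that is unexposed when this point is chosen, we obtain
$$\mathbb E\big[\langle u,x\rangle^2\mid\text{exposed columns}\big]\le\frac{4D^2}{d-\bar n}.$$
There are at most $(pT+K)\bar n$ such pairs. Apply Markov's inequality and a union bound. For large $d$, with probability at least $5/6$, none of the corresponding entries of any $z_c$ exceeds the threshold in the definition of $\mathrm{prog}$.

On this event, setting those entries to zero changes neither $\mathrm{prog}(z_c)$ nor the entries up to that index. By part 1 of Lemma 6, it changes no answer. The modified run therefore equals the true run, and the conclusion holds. ∎

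We call the event of Lemma 9 the *good event*.

## 6. Tight Lower Bounds for Arbitrary Parallel Algorithms

Both lower bounds start from pairs $(L_k,\Delta_k)$ for $k=1,\dots,K$, and use
$$\ell_k=\frac{C_1\epsilon}{L_k},\qquad R_k=\frac{\Delta_k}{C_1\epsilon},\qquad B^*=\frac{\beta\Gamma}{100C_1\lambda^2}.$$
By Lemma 8, $F_k$ is then $L_k$-smooth with gap at most $\Delta_k$. Moreover,
$$B^*\,\frac{R_j}{\ell_k}=\frac{\beta ML_k\Delta_j}{100C_1^3}.\tag{15}$$

Our networks will satisfy
$$K,\Lambda=O\big(\ln(\mathrm{box}/\epsilon^2)\big),\qquad\bar B\le8B^*+4K.\tag{16}$$
For large $C_0$, conditions (4) and (16) and part 3 of Lemma 8 imply
$$\mathbb E\|G-\nabla F_k\|^2\le\frac{\Gamma\epsilon^2}4,\qquad\|\mathbb EG-\nabla F_k\|^2\le\frac{\beta\Gamma\epsilon^2}4.\tag{17}$$
Condition (4) also gives $\Gamma\ge2$.

Let $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, with $0\le\chi'\le2$ and $|\chi''|\le6$.

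### 6.1 The Case of Visiting a Stationary Point

**Theorem 10.** *Under (4), for every $p\ge1$,*
$$T_{\rm visit}=\Theta\Big(M\Big(\beta\cdot\mathrm{rect}+\frac{\mathrm{area}}p\Big)\Big).$$

**Proof.** The upper bound is in Theorem 4.

*The pairs.* Let $\Delta_1<\dots<\Delta_K$ be the integer powers of two for which $\mathcal S$ contains a pair with second coordinate in $[\Delta_k,2\Delta_k]$. Let $L_k$ be the largest first coordinate of such a pair. Every $(L_k,\Delta_k)$-instance is an $\mathcal S$-instance. The rectangles $[0,L_k]\times[0,2\Delta_k]$ cover $\mathcal S^\downarrow$, so
$$\mathrm{area}\le2\sum_kL_k\Delta_k,\qquad\mathrm{rect}\le2\max_kL_k\Delta_k.\tag{18}$$
Put $\nu_k=R_k/\ell_k$. By (4), $\nu_k\ge14$.

*The network.* Define
$$\chi_j(y)=\chi\Big(\frac{4y}{R_j}-1\Big)\Big(1-\chi\Big(\frac{2y}{R_{j+1}}-1\Big)\Big),$$
omitting the second factor when $j=K$. With $R_{K+1}=\infty$, the function $\chi_j$ equals $1$ on $[R_j/2,R_{j+1}/2]$ and is supported on $[R_j/4,R_{j+1}]$. Since $R_{j+1}\ge2R_j$, each $y$ lies in at most four supports. Also $|\chi_j'|\le8/R_j$ and $|\chi_j''|\le96/R_j^2$.

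For each $j\ge k$, put a road $(k,j)$ in $\mathcal C_k$. With $h=j-k+1$, its parameters are
$$N_{k,j}=\lceil\nu_kh^4\rceil,\qquad B_{k,j}=\lceil B^*/h^2\rceil,\qquad b_{k,j}=N_{k,j}\,\chi_j .$$
We have $N_{k,j}/R_j\le2h^42^{1-h}/\ell_k\le81/\ell_k$ and $R_j\ge14\ell_k$. Hence the derivative bounds of Definition 7 hold.

The load is at most $4(2B^*+K)$. By (4), the second coordinates in $\mathcal S$ lie within a factor $\mathrm{box}/\epsilon^2$ of each other, which bounds $K$. Since $N_{k,j}\le2K^4\,\mathrm{box}/\epsilon^2$, the bound on $\Lambda$ follows. Thus (16) holds.

*The instances.* Let $G_k$ return $\nabla F_k$ at the $\epsilon$-stationary points of $F_k$, and agree with $G$ elsewhere. At the other points,
$$\sigma_0^2+\sigma_1^2\|\nabla F_k\|^2\ge(\Gamma-1)\epsilon^2\ge\Gamma\epsilon^2/2 .$$
By Lemma 8 and (17), $(F_k,G_k)$ is an $\mathcal S$-instance for every $U$.

Take an algorithm that succeeds within $T$ rounds on all $\mathcal S$-instances. Run it with $G$ and with $U$ as in Lemma 9. This run agrees with the run on $G_k$ up to and including the first query that is $\epsilon$-stationary for $F_k$. Let $A_k$ be the event that such a query occurs and the good event holds. Then $\Pr(A_k)\ge2/3-1/6=1/2$ for every $k$.

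*Counting.* All roads with second index $j$ are advanced in the same rounds. Let $\tau_j$ be the number of these rounds. A query advances at most four values of $j$, and does so only if $\xi=1$. Therefore
$$\tau_j\le T,\qquad\mathbb E\sum_j\tau_j\le4\beta pT.\tag{19}$$

On $A_k$, the stationary query has $y\ge R_k/2$, so $\chi_j(y)=1$ for some $j\ge k$. Lemmas 8 and 9 give
$$\tau_j\ge B_{k,j}(N_{k,j}-7)\ge\tfrac12B^*\nu_k(j-k+1)^2 .$$
In particular, $T\ge B^*\nu_k/2$ for every $k$. The same inequality shows that
$$\sum_kB^*\nu_k\mathbf 1_{A_k}\le\sum_k\sum_{j\ge k}\frac{2\tau_j}{(j-k+1)^2}\le4\sum_j\tau_j .$$
Taking expectations and using (19) gives $\sum_kB^*\nu_k\le32\beta pT$.

By (15) and (18), these two bounds say that $T=\Omega(\beta M\,\mathrm{rect})$ and $T=\Omega(M\,\mathrm{area}/p)$. ∎

### 6.2 The Case of Returning a Stationary Point

Lemma 11 allows the algorithm to output a short list of candidates.

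**Lemma 11.** *Assume (4) and $\sigma_1\epsilon\le\sigma_0$, and let $m$ be an integer with $1\le m\le\ln(\mathrm{box}/\epsilon^2)$. Let $(L_k,\Delta_k)\in\mathcal S$ for $k=1,\dots,2m$, where $\Delta_1\le\dots\le\Delta_{2m}$. Put $W=\min_{k<2m}L_k\Delta_{k+1}$.*

*Suppose that a $p$-processor algorithm outputs $m$ points after $T$ rounds, and that on every $\mathcal S$-instance one of them is $\epsilon$-stationary with probability at least $2/3$. Then*
$$T=\Omega\big(M(\beta+1/p)\,W/m\big).$$

**Proof.** Let $K=2m$. For $k<K$, let $\mathcal C_k$ contain one road, with
$$N_k=\lceil R_{k+1}/\ell_k\rceil,\qquad B_k=\lceil B^*/K\rceil,\qquad b_k(y)=N_k\,\chi(4y/R_{k+1}-1).$$
Let $\mathcal C_K$ be empty. By (4), $R_{k+1}\ge R_k\ge14\ell_k$. So this is a network, and it satisfies (16).

The assumption $\sigma_1\epsilon\le\sigma_0$ gives $\sigma_0^2\ge(\Gamma-1)\epsilon^2/2\ge\Gamma\epsilon^2/4$. By Lemma 8 and (17), every pair $(F_k,G)$ is an $\mathcal S$-instance, with the same unmodified oracle.

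Run the algorithm with $G$ and with $U$ as in Lemma 9. Let $\tau$ be the number of rounds in which some coin equals $1$. Then $\tau\le T$ and $\mathbb E\tau\le\beta pT$. Put
$$\tau^*=\frac{B^*}{2K}\min_{k<K}\frac{R_{k+1}}{\ell_k}.$$
By (15), $\tau^*=\Omega(\beta MW/m)$.

Suppose that the good event holds and that one output point is $\epsilon$-stationary for both $F_k$ and $F_{k'}$, where $k<k'$. Part 4 of Lemma 8, applied to $F_{k'}$, gives $y\ge R_{k'}/2\ge R_{k+1}/2$. Hence $b_k(y)=N_k$. Applied to $F_k$, the same part then gives
$$\tau\ge B_k(N_k-7)\ge\tau^* .$$

Let $E$ be the intersection of the good event with $\{\tau<\tau^*\}$. On $E$, each output point is $\epsilon$-stationary for at most one function, so the list serves at most half of the $K$ functions. The expected fraction served is at least $2/3$. Hence $\Pr(E)\le2/3$, and $\Pr(\tau\ge\tau^*)\ge1/6$. It follows that $T\ge\tau^*$ and $\beta pT\ge\tau^*/6$. ∎

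**Theorem 12.** *Assume (4) and $\sigma_1\epsilon\le\sigma_0$. For every $p\ge1$,*
$$T_{\rm return}=\Theta\Big(M\Big(\beta+\frac1p\Big)\mathrm{box}\Big).$$

**Proof.** Apply Lemma 11 with $m=1$, a first pair that maximizes $L$, and a second pair that maximizes $\Delta$. Then $W=\mathrm{box}$. The upper bound is in Theorem 4. ∎

On $\mathcal S_\kappa$, geometrically spaced pairs give $W=\kappa^{1/(2m-1)}L_0\Delta_0$. The overhead thus remains polynomial in $\kappa$ for every fixed list size.

## 7. Adaptivity without a Parameter Range

We now let $(L,\Delta)$ be arbitrary. Define $k(L)$ as in Section 4 with $q=1$, so that $2^{-k(L)}$ is the tuned step size.

Let $\alpha:\mathbb Z\to[1,\infty)$. An algorithm *has overhead $\alpha$* if, on every $(L,\Delta)$-instance with $L\Delta\ge\epsilon^2$, it visits an $\epsilon$-stationary point within $\alpha(k(L))\,ML\Delta$ rounds with probability at least $2/3$. The first part of Theorem 13 uses the time sharing of Levin's universal search [14]. The second shows that no other method does better.

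**Theorem 13.**

1. *If $\sum_k1/\alpha(k)\le p$, then one $p$-processor algorithm has overhead $770\alpha$ for all $\epsilon,\lambda,\beta,\sigma_0,\sigma_1$ simultaneously. It uses no problem parameter, no restart and no communication.*
2. *Fix $\lambda,\beta,\sigma_1$ and $\sigma_0>0$. If for every sufficiently small $\epsilon$ some $p$-processor algorithm has overhead $\alpha$, then $\sum_k1/\alpha(k)=O(p)$.*

**Proof.** For part 1, round each $\alpha(k)$ up to a power of two $\alpha'(k)$. Each value occurs finitely often, so we can treat the integers $k$ in order of nondecreasing $\alpha'(k)$.

Give $k$ a processor and an unused residue class of rounds modulo $\alpha'(k)$ on that processor. Such a class exists, because the slots already used are unions of these classes and have total density less than $p$. In the slots of $k$, run SGD forever with step size $2^{-k}$.

By Lemma 3, the run with $k=k(L)$ needs at most $\lceil384ML\Delta\rceil\le385ML\Delta$ steps. Each step takes at most $2\alpha(k)$ rounds.

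For part 2, fix a finite nonempty set $I\subset\mathbb Z$. Let $\mathcal S$ consist of the pairs
$$L_k=\frac{2^k\lambda}{24\Gamma},\qquad\Delta_k=\frac1{\alpha(k)L_k}\qquad(k\in I).$$
The products $L_k\Delta_j$ do not depend on $\epsilon$, so (4) holds for small $\epsilon$. An algorithm with overhead $\alpha$ succeeds on all $\mathcal S$-instances within $M$ rounds.

The disjoint rectangles $(L_k/2,L_k]\times[0,\Delta_k]$ show that $\mathrm{area}\ge\frac12\sum_{k\in I}1/\alpha(k)$. Theorem 10 now gives $\sum_{k\in I}1/\alpha(k)=O(p)$, with a constant independent of $I$. ∎

For example, one processor achieves overhead $O(|k|\ln^2|k|)$ as $|k|\to\infty$. No finite number of processors achieves $O(|k|\ln|k|)$.

## 8. Conclusions and Future Developments

For aligned, possibly biased gradients, the tradeoff between parallelism and adaptivity is determined by three quantities of the region $\mathcal S^\downarrow$. Its largest rectangle gives the number of rounds needed to visit a stationary point with unlimited processors. Its area gives the work. Its bounding box gives the cost of returning a stationary point. Static SGD with power-of-two step sizes attains all three bounds.

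Several questions remain open. First, condition (4) requires that $\beta\Gamma$ be at least polylogarithmic. Our lower bounds therefore say nothing about unbiased oracles, or about constant relative error with $\sigma_0=0$. It would be interesting to find the least bias at which the area law begins.

Second, our algorithms see no function values. It is open how the three bounds change as a limited number of noisy evaluations of $F$ becomes available.

Third, our objectives are nonconvex and high-dimensional, and our oracle is discontinuous in the query point. We do not know whether the laws survive for convex objectives, in fixed dimension, or for a mean oracle as smooth as $\nabla F$.
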